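# Constant-factor multi-row facility layouts from optimal single-row layouts

Claude

*Autonomous unpublished manuscript*

In the Multi-Row Facility Layout Problem (MRFLP), departments of given lengths are placed in $m$ rows without overlap, and the weighted sum of their horizontal distances is minimized. In practice the single-row case (SRFLP) is much easier than the double-row case (DRFLP). Dahlbeck, Fischer and Hungerländer therefore proposed to derive layouts with several rows from single-row layouts. We prove that this strategy admits a worst-case guarantee for arbitrary lengths and weights. Given an optimal single-row layout, a deterministic polynomial-time algorithm computes an $m$-row layout within a factor $O(m^3)$ of the optimum. This is a constant for every fixed $m$, although a large one. If the single-row layout misses its optimum by $\Delta$, the bound increases by $4m\Delta$. A recent hardness result for linear arrangements implies that, unless $\mathcal P=\mathcal{NP}$, no constant factor is possible without the single-row layout, and no constant independent of $m$ is possible with it. Our main tool is a sharp bound on the loss incurred by restricting an optimal single-row layout to an arbitrary subset of the departments. We also show that the optimal value of the DRFLP equals, up to a constant factor, the optimal value of the SRFLP minus a term computable in polynomial time.

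**Key words.** Facilities planning and design; Row layout problem; Approximation algorithm; Minimum linear arrangement

## 1 Introduction

An instance of the Multi-Row Facility Layout Problem (MRFLP) consists of departments $[n]=\{1,\dots,n\}$, rational lengths $\ell_i>0$, rational weights $w_{ij}=w_{ji}\ge 0$ and a number $m$ of rows. A layout $L$ gives each department $i$ a row and a center $p_i\in\mathbb R$. The department occupies the open interval $J_i=(p_i-\frac{\ell_i}2,p_i+\frac{\ell_i}2)$, and intervals in the same row must be disjoint. The objective is to minimize

$$v(L)=\sum_{i<j}w_{ij}d^L_{ij},\qquad d^L_{ij}=|p_i-p_j|.$$

We write $v_m^*$ for the optimal value. The cases $m=1$ and $m=2$ are the Single-Row and the Double-Row Facility Layout Problem (SRFLP and DRFLP). Instances with unit lengths are called equidistant.

Semidefinite methods solve the SRFLP with about 40 departments [16], and heuristics handle far larger instances [17]. The equidistant SRFLP with weights in $\{0,1\}$ is the Minimum Linear Arrangement Problem (MinLA). It can be approximated within $O(\sqrt{\log n}\log\log n)$ [7, 12]. Raghavendra, Steurer and Tulsiani [18] ruled out every constant factor under the Small-Set Expansion Hypothesis. A recent preprint of Bonnet [5, Corollary 2] does so assuming only $\mathcal P\neq\mathcal{NP}$.

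Exact methods for the DRFLP [2, 13] reach about 16 departments. For lower bounds see [8], for heuristics [3], and for the equidistant case [4].

The closest earlier work is that of Dahlbeck, Fischer and Hungerländer [9], who construct layouts with several rows from a good or optimal single-row layout. They prove $v_m^*\le v_1^*/m$ for equidistant instances and the tight bound $v_2^*\le\frac{n-2}{n-1}v_1^*$ in general, and their heuristics perform very well in experiments. Their bounds compare the constructed layout with $v_1^*$, which may exceed $v_m^*$ by an arbitrary factor. So they leave open whether solving the SRFLP provably helps to find a layout close to $v_m^*$. We answer this question.

A single-row layout is identified with an order $\pi$ and contains no free space. We put $\Delta(\pi)=v(\pi)-v_1^*$. For $B\subseteq[n]$, the induced order $\pi|_B$ is a space-free layout of the subinstance on $B$, whose optimal single-row value is $v_1^*(B)$. We write $\ell(B)$ for the total length of $B$, $w(A,B)$ for the total weight between disjoint sets, and $\delta(B)=w(B,[n]\setminus B)$. Let $x^\pi(k)$ be the total weight of the pairs that have $k$ strictly between them. Then

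$$v(\pi)=\tilde C+\sum_{k\in[n]}\ell_k\,x^\pi(k),\qquad \tilde C=\sum_{i<j}w_{ij}\frac{\ell_i+\ell_j}{2}.\tag{1}$$

The start layouts in [9] keep the order $\pi$ within each row. For arbitrary lengths, no method with this property has a bounded ratio.

**Example 1.** Let $0<\varepsilon\le\frac13$, $\ell_1=\ell_4=1$ and $\ell_2=\ell_3=\varepsilon$. The non-zero weights are $w_{14}=1$, $w_{23}=1/\varepsilon$ and $w_{12}=w_{34}=3\varepsilon$.

- The order $\pi=(1,2,3,4)$ has value $\tilde C+2\varepsilon$. An order with 1 or 4 in its interior has value at least $\tilde C+3\varepsilon$, and $(1,3,2,4)$ is also worse than $\pi$. So $\pi$ is the unique optimum up to reversal.
- Placing 1 opposite 4, and next to them 2 opposite 3, gives $v_2^*\le3\varepsilon(1+\varepsilon)\le4\varepsilon$.
- Every double-row layout whose rows follow $\pi$ has value at least 1. This is clear if 1 and 4, or 2 and 3, share a row. Otherwise $p_j-p_1\ge\frac12$ and $p_4-p_k\ge\frac12$ with $\{j,k\}=\{2,3\}$, so $|p_1-p_4|+|p_2-p_3|\ge1$.

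### 1.1 Main contribution

Despite Example 1, an optimal single-row layout contains enough information to construct provably good multi-row layouts. For arbitrary lengths and weights we prove the following.

- From any single-row layout $\pi$ one can compute in polynomial time an $m$-row layout of value at most $823m^3v_m^*+4m\Delta(\pi)$, see Theorem 7.
- If $\pi$ is optimal, then $v(\pi|_B)\le v_1^*(B)+\frac12\ell(B)\delta(B)$ for every set $B$, however scattered it is in $\pi$. The factor $\frac12$ is best possible, see Section 3.1.
- A constant ratio for some fixed $m$ without $\pi$, or a constant ratio independent of $m$ given an optimal $\pi$, would yield a constant ratio for MinLA, see Section 4.4.
- A number $\Phi$ with $\frac1{221}(v_1^*-\Phi)\le v_2^*\le4(v_1^*-\Phi)$ can be computed in polynomial time, see Section 5.

For equidistant instances no reordering is needed. In Section 2 we show that the linear program (LP) of [9], applied to an optimal single-row layout, has ratio at most $m$, and that linear growth in $m$ does occur.

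Several of our techniques are borrowed. The relaxation in Section 4.1 is a spreading metric in the spirit of [10], and distance variables were used for the DRFLP in [8]. Rounding by balls of random radius follows [6, 11]. Sorting by random points of intervals resembles the $\alpha$-points used in scheduling [14]. The exchange argument in Section 3.1 was inspired by rules for merging chains [1, 19].

## 2 The multi-row equidistant facility layout problem

Let all lengths be 1 and $m\ge2$. A *folding* of $\pi$ cuts $\pi$ into consecutive groups of at most $m$ departments and places the $t$-th group in column $t$. The LP in [9, Section 2.2] computes a best folding. Its analysis introduces an exchange argument that we generalize in Lemma 13.

**Theorem 2.** *In an equidistant instance, every single-row layout $\pi$ has a folding of value at most $mv_m^*+\Delta(\pi)$.*

*Proof.* There is an optimal $m$-row layout $L$ with integral centers [15]. Call a pair *inner* if it lies in one column of $L$, and *outer* otherwise. For an inner pair let $h_{ij}$ be the number of departments from other columns that lie between $i$ and $j$ in $\pi$.

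Form an order $\sigma$ by listing the columns of $L$ from left to right. Each column is sorted by $\pi$ or by its reverse, with probability $\frac12$ each. Inner pairs have $d^\sigma_{ij}=d^\pi_{ij}-h_{ij}$, and outer pairs have $\mathbb E\,d^\sigma_{ij}\le m\,d^L_{ij}$. Since $v(\pi)-\Delta(\pi)\le\mathbb E\,v(\sigma)$, we get

$$\sum_{\text{outer}}w_{ij}d^\pi_{ij}+\sum_{\text{inner}}w_{ij}h_{ij}\le mv_m^*+\Delta(\pi).\tag{2}$$

Split $\pi$ into maximal runs of departments from the same column of $L$. Scan the runs from left to right. Add a run to the current group if it fits, and open a new group otherwise. In this folding every pair has distance at most $d^\pi_{ij}$. By (2) it remains to show that inner pairs have distance at most $h_{ij}$.

By additivity we may assume that $i$ precedes $j$ and that no member of their column lies between them. If $h_{ij}=0$, they are in the same run. Otherwise their distance can exceed $h_{ij}$ only if $j$ and every department between them opens a new group. But then the group before $j$ has one member, and the run of $j$, which has at most $m-1$ members, would have been added to it. □

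**Example 3.** Let $m=2q+1\ge3$ and $n=m+1$. The non-zero weights are $w_{i(i+1)}=q$ for $i\in[m-1]$ and $w_{(q+1)n}=1$. Every order either separates two neighbors of the path $1,\dots,m$ or has $q$ departments between $q+1$ and $n$. Hence $v_1^*\ge\tilde C+q$, and inserting $n$ into the path next to $q+1$ is optimal. Every folding of this order cuts the path and costs at least $q=\frac{m-1}2$, whereas $v_m^*\le1$.

## 3 The single-row facility layout problem

### 3.1 Restrictions of single-row layouts

The error term in the next theorem does not involve the lengths of the departments outside the sets considered. This is essential later, because those lengths may be arbitrarily large.

**Theorem 4.** *Let $\pi$ be a single-row layout and let $\mathcal B$ be a family of pairwise disjoint non-empty sets of departments. Then*

$$\sum_{B\in\mathcal B}\big(v(\pi|_B)-v_1^*(B)\big)\le\Delta(\pi)+\frac12\sum_{B\in\mathcal B}\ell(B)\delta(B).$$

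*Proof.* We show for one set $B$ that $v(\pi)$ can be decreased by at least

$$v(\pi|_B)-v_1^*(B)-\tfrac12\ell(B)\delta(B)\tag{3}$$

without changing the relative order of $[n]\setminus B$. Such a change preserves the restrictions to the other members of $\mathcal B$. So we can treat the members one after another, and the total decrease is at most $\Delta(\pi)$.

Let $\pi|_B=(u_1,\dots,u_r)$ and $c_t=w(\{u_1,\dots,u_t\},\{u_{t+1},\dots,u_r\})$ for $0\le t\le r$. For a segment $I=\{u_a,\dots,u_b\}$ put

$$\beta(I)=w(I,[n]\setminus B),\qquad A(I)=\sum_{t=a}^b\ell_{u_t}\frac{c_{t-1}+c_t}2,$$

$$e(I)=A(I)-v_1^*(I)-\frac{\ell(I)}2\big(c_{a-1}+c_b+\beta(I)\big).$$

Then $e(B)$ equals (3). The *window* of $I$ is the part of $\pi$ from $u_a$ to $u_b$. Let $\gamma(I)$ be the largest decrease of $v(\pi)$ obtainable by reordering this window while keeping the relative order of the departments outside $I$. We prove $\gamma(I)\ge e(I)$ by induction on $|I|$.

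For $a\le t<b$ let $I_1=\{u_a,\dots,u_t\}$, $I_2=I\setminus I_1$, $q_1=\ell(I_1)/\ell(I)$, $q_2=1-q_1$ and

$$\eta_t=q_2\big(c_{a-1}+\beta(I_1)\big)+q_1\big(c_b+\beta(I_2)\big)-c_t.$$

We distinguish two cases.

**1) Some $\eta_t$ is positive.** The windows of $I_1$ and $I_2$ are disjoint. In (1), $x^\pi(k)$ depends only on the set of departments left of $k$. So decreases obtained in disjoint windows add up, and $\gamma(I)\ge\gamma(I_1)+\gamma(I_2)$. Since $A$ and $\beta$ are additive,

$$e(I_1)+e(I_2)-e(I)=v_1^*(I)-v_1^*(I_1)-v_1^*(I_2)+\frac{\ell(I)}2\eta_t.$$

The right-hand side is positive, because a layout of $I$ induces layouts of $I_1$ and $I_2$. The claim follows by induction.

**2) No $\eta_t$ is positive.** This includes the case $|I|=1$. Choose $u\in I$ with probability $\ell_u/\ell(I)$. Remove $I$ from $\pi$ and reinsert it contiguously at the place of $u$. Use an optimal order of $I$ or its reverse, independently with probability $\frac12$ each.

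Write the objective as $\sum_{i<j}\sum_kw_{ij}\ell_k\chi_k(i,j)$, where $\chi_k(i,j)$ is $1$ if $k$ lies strictly between $i$ and $j$, is $\frac12$ if $k\in\{i,j\}$, and is $0$ otherwise. We split the terms into four groups.

a) *$k\in I$ and $i,j\in B$.* Before the move these terms sum to $A(I)$. Afterwards, each center in $I$ has expected distance $\ell(I)/2$ from either end of the reinserted segment. So their expected sum is $v_1^*(I)+\ell(I)(c_{a-1}+c_b)/2$.

b) *$k\in I$, and the pair joins $I$ to $[n]\setminus B$.* These terms are non-negative before the move. Afterwards their expected sum is $\ell(I)\beta(I)/2$.

c) *$k\in I$, and the pair is of neither kind.* Then $i,j\notin I$. After the move, all of $I$ lies between them if $u$ did, and none of $I$ does otherwise. By the distribution of $u$, the expected sum is unchanged.

d) *$k\notin I$.* The terms change only if $k$ lies in the window, say between $u_t$ and $u_{t+1}$. Then $k\notin B$. The set $I$ lands left of $k$ with probability $q_1$ and right of $k$ with probability $q_2$. So the weight of the pairs in $B$ passing over $k$ changes from $c_t$ to $q_1c_b+q_2c_{a-1}$ in expectation. Any other pair is affected only if it joins some $i\in I$ to $[n]\setminus B$ and $i$ changes its side of $k$. The expected weight of these pairs is $q_2\beta(I_1)+q_1\beta(I_2)$. Thus the terms of $k$ increase by at most $\ell_k\eta_t\le0$ in expectation.

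Altogether the expected decrease is at least $e(I)$, so $\gamma(I)\ge e(I)$. □

**Example 5.** Let $\ell_1=\ell_3=1$, $\ell_2=\varepsilon$ and $\ell_4=2$, with non-zero weights $w_{12}=w_{23}=1$ and $w_{24}=1+\varepsilon$. The order $\pi=(4,2,1,3)$ has value $\tilde C+1$. It is optimal, since putting 4 in the interior, or separating it from 2, costs more. For $B=\{1,2,3\}$ we have $v(\pi|_B)-v_1^*(B)=1$ and $\ell(B)\delta(B)=(2+\varepsilon)(1+\varepsilon)$. So the factor $\frac12$ cannot be improved.

### 3.2 Single-row layouts derived from multi-row layouts

Let an $m$-row layout and a family of disjoint groups of departments be given. Independently for each group $P$, choose $u\in P$ with probability $\ell_u/\ell(P)$ and then a uniform point $\xi_P\in J_u$. A *random sorting* is an order $\sigma$ that lists the groups by increasing $\xi_P$, with any order inside each group.

**Lemma 6.** *If $i\in P$ and $j\in Q$ lie in different groups, a random sorting satisfies*

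$$\mathbb E\,d^\sigma_{ij}\le\ell(P)+\ell(Q)+m\,\mathbb E|\xi_P-\xi_Q|.$$

*Proof.* Condition on $\xi_P$ and $\xi_Q$, and let $Y$ be the interval between them. Every other group $R$ satisfies $\ell(R)\Pr[\xi_R\in Y]=\sum_{u\in R}|J_u\cap Y|$. Each point lies in at most $m$ intervals $J_u$, so the sum over $R$ is at most $m|Y|$. □

## 4 The multi-row facility layout problem

In this section we prove our main result.

**Theorem 7.** *There is a deterministic polynomial-time algorithm that, given an instance with $m\ge2$ rows and a single-row layout $\pi$, computes an $m$-row layout of value at most*

$$823\,m^3\,v_m^*+4m\,\Delta(\pi).$$

In Section 4.1 an LP decides which departments may lie opposite each other. This yields a hierarchy of clusters that does not depend on $\pi$. In Section 4.2 we use $\pi$ to split the clusters and to order the pieces. In Section 4.3 we bound the cost by means of Theorem 4. Throughout, $\mu=\frac43m$.

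### 4.1 A relaxation and a hierarchical decomposition

Let $\lambda_k$ be the power of two, with integer exponent, that satisfies $\ell_k\le\lambda_k<2\ell_k$. The set $\mathcal S$ of *scales* consists of all powers of two from $s_{\min}=\min_k\lambda_k$ to $s_{\max}=\max_k\lambda_k$. Its size is polynomial in the encoding length. Let $z_m$ be the minimum of $\sum_{i<j}w_{ij}d_{ij}$ over all pseudometrics $d$ on $[n]$ with

$$\sum_{k\in[n]}\Big(1-\frac{2d_{jk}}{\ell_k}\Big)^+\le m,\qquad j\in[n],\tag{4}$$

$$\sum_{k:\,\ell_k\le s}\ell_k\Big(1-\frac{2d_{jk}}{s}\Big)^+\le ms,\qquad j\in[n],\ s\in\mathcal S.\tag{5}$$

Here $y^+=\max\{y,0\}$. With one auxiliary variable for each positive part, this is an LP of polynomial size.

**Lemma 8.** *We have $z_m\le v_m^*$.*

*Proof.* Let $d$ be the distances in an $m$-row layout. A term in (4) is at most 1, and it is positive only if $p_j\in J_k$. This proves (4).

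For (5), let $Y$ be the interval of length $s$ centered at $p_j$. If $\ell_k\le s$ and $t=\frac s2-d_{jk}>0$, then

$$|J_k\cap Y|=\min\{\ell_k,\tfrac{\ell_k}2+t\}\ge\min\{\ell_k,2t\}\ge\frac{2t\ell_k}s=\ell_k\Big(1-\frac{2d_{jk}}s\Big).$$

Now use $\sum_k|J_k\cap Y|\le ms$. □

Fix an optimal solution $d$ of the LP and a parameter $\theta\in[\frac12,1]$. For every department $k$ and every scale $s\le\lambda_k$ define the ball

$$Z(k,s)=\Big\{j\in[n]: d_{jk}\le\frac{\theta s}{4m}\Big\}.$$

Let $s_{ij}$ be the largest $s$ such that some ball $Z(k,s)$ contains exactly one of $i$ and $j$, and let $s_{ij}=0$ if there is no such ball. For $s\in\mathcal S\cup\{2s_{\max}\}$, the relation $s_{ij}<s$ is an equivalence relation. Its classes are the *$s$-classes*, and they become finer as $s$ decreases.

An $s$-class is *anchored* if it contains some $k$ with $\lambda_k\ge s$. In that case it is a subset of $Z(k,s)$. We say that $k$ *covers* $j$ if $s_{jk}<\lambda_k$.

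**Lemma 9.** *One can compute $\theta$ in polynomial time such that the following hold.*

a) *Every department is covered by at most $m$ departments.*

b) *In an anchored $s$-class, the departments $j$ with $\lambda_j\le s$ have total length at most $\mu s$.*

c) *$S:=\sum_{i<j}w_{ij}s_{ij}\le16m^2z_m$.*

*Proof.* If $d_{jk}\le\frac{\lambda_k}{4m}$, the term of $k$ in (4) exceeds $1-\frac1m$. The term of $k=j$ equals 1. Hence

$$\Big|\Big\{k: d_{jk}\le\frac{\lambda_k}{4m}\Big\}\Big|\le m,\qquad j\in[n].\tag{6}$$

If $k$ covers $j$, then $j\in Z(k,\lambda_k)$. So a) holds for every $\theta$.

An anchored $s$-class lies in some ball $Z(k,s)$. By (5) with center $k$, the length in b) is at most $ms/(1-\frac1{2m})\le\mu s$, again for every $\theta$.

For c), choose $\theta$ uniformly and fix $i,j$. The radius of $Z(k,s)$ is uniform in $Y_s=[\frac s{8m},\frac s{4m}]$. Let $Y$ be the interval between $d_{ik}$ and $d_{jk}$, so $|Y|\le d_{ij}$. Then

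$$\sum_{s\le\lambda_k}s\cdot\Pr[Z(k,s)\text{ separates }i,j]=8m\sum_{s\le\lambda_k}|Y_s\cap Y|\le8m\,d_{ij}.$$

By (6), at most $2m$ departments $k$ have a ball that can contain $i$ or $j$. Thus $\mathbb E\,s_{ij}\le16m^2d_{ij}$. The balls change at only polynomially many values of $\theta$, so we can find a value minimizing $S$. □

**Definition 10.** The *decomposition tree* has nodes $(X,s)$, where $s$ is called the level. Either $X$ is an anchored $s$-class, or $X$ is a *block*, that is, a non-empty union of $s$-classes that are not anchored. The root is the block $([n],2s_{\max})$.

- An anchored node $(K,s_{\min})$ is a leaf. The children of an anchored node $(K,s)$ with $s>s_{\min}$ have level $\frac s2$. They are the anchored $\frac s2$-classes in $K$ and, if any departments remain, one block containing all of those.
- Let $(B,s)$ be a block. For $j\in B$, take the largest scale $t<s$ such that the $t$-class $C$ of $j$ is anchored. It exists because $t=\lambda_j$ qualifies. These anchored nodes $(C,t)$ are the children of the block. We call them its *clusters* and write $s_C=t$.

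The children of a node partition it. For a block this holds because all members of a $t$-class have the same classes at all larger scales. Levels strictly decrease from parent to child, so the tree has polynomial size. We omit the level when it is clear.

**Lemma 11.**

a) *Every cluster $C$ satisfies $\max_{k\in C}\lambda_k=s_C$ and $\ell(C)\le\mu s_C$.*

b) *Every department lies in at most $m$ blocks.*

c) *$\sum_B\ell(B)\delta(B)\le8\mu S$, where the sum is over all blocks.*

*Proof.* a) Since $C$ is anchored, the maximum is at least $s_C$. If it were larger, the $2s_C$-class containing $C$ would be anchored. This contradicts the choice of $s_C$ or the definition of a block. The length bound now follows from Lemma 9 b).

b) Each block containing $j$ has a cluster $C$ containing $j$. By a), some $k\in C$ has $\lambda_k=s_C$, and this $k$ covers $j$. Different blocks give different values $s_C$, so Lemma 9 a) applies.

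c) The root contributes 0. Any other block $(B,s)$ has an anchored parent of level $2s$, so $\ell(B)\le2\mu s$. If $i\in B$ and $j\notin B$, then $s\le s_{ij}$. The blocks containing $i$ have distinct levels. Hence those not containing $j$ have total length at most $4\mu s_{ij}$. The same holds with $i$ and $j$ exchanged. □

### 4.2 Construction of the layout

Let $B$ be a block, and let $i,j\in B$ lie in its clusters $C,C'$, where $C=C'$ is allowed. Let $h^B_{ij}$ be the total length of the departments of $B\setminus(C\cup C')$ between $i$ and $j$ in $\pi$. Put

$$H(B)=\sum_{i,j\in B,\ i<j}w_{ij}h^B_{ij},\qquad D(B)=\sum_{C\text{ cluster of }B}s_C\,w(C,B\setminus C).$$

A pair is *split* at a node if its members lie in different children of that node. Each pair is split at most once. A pair in different clusters $C,C'$ has $s_{ij}\ge\max\{s_C,s_{C'}\}$. Therefore

$$D(B)\le2\sum_{\{i,j\}\text{ split at }B}w_{ij}s_{ij}.\tag{7}$$

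**Lemma 12.** *One can compute in polynomial time an $m$-row layout of value at most $4\mu S+4\sum_BH(B)$.*

*Proof.* Call $k\in X$ *active* at the node $(X,s)$ if $\lambda_k\le s$. In blocks and clusters all members are active. A *partial layout* of a node gives a center to every member and a row to every active member, such that active members in the same row do not overlap. Its value is the weighted sum of the distances between all members.

A partial layout can be *compacted* as follows. Let $U$ be the union of the intervals of the active members, and apply the map $y\mapsto|U\cap(-\infty,y)|$ to all centers. This map is monotone, increases no distance and is a translation on each active interval. So the result is feasible. All centers and active intervals now lie in a closed interval whose length is the total active length. We call this interval the *slot*.

Let $\rho(X)$ be the maximum, over $j\in X$, of the number of active members of $X$ that cover $j$. By Lemma 9 a), $\rho(X)\le m$. Working from the leaves upwards, we construct a compacted partial layout of each node that uses only rows $1,\dots,\rho(X)$.

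**1) Anchored nodes $(K,s)$.** At a leaf, put all centers at one point. Otherwise place the slots of the children side by side in any order. Then give each $k\in K$ with $\lambda_k=s$ a new row of its own, keeping its center, and compact.

These newly active departments cover every member of $K$ and are active in no child. Hence $\rho(K)$ rows suffice. A pair split here has $s_{ij}\ge\frac s2$, so by Lemma 9 b) its distance is at most $\mu s\le2\mu s_{ij}$. No other distance increases.

**2) Blocks $B$.** We first cut each cluster $C$ into pieces. For $i\in C$ let $y_i$ be the total length of the departments of $B\setminus C$ preceding $i$ in $\pi$. Then $|y_i-y_j|=h^B_{ij}$ for $i,j\in C$. Take a grid of mesh $\ell(C)$, and let a *piece* consist of the members of $C$ whose values $y_i$ lie in one cell. For a uniform offset, $i$ and $j$ are separated with probability at most $h^B_{ij}/\ell(C)$. By trying the polynomially many outcomes, we find an offset with

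$$\ell(C)\sum_{\substack{\{i,j\}\subseteq C\\ \text{in different pieces}}}w_{ij}\le\sum_{\{i,j\}\subseteq C}w_{ij}h^B_{ij}.\tag{8}$$

Each piece $P$ inherits the layout of its cluster and is compacted into a slot of length $\ell(P)$. Independently for each piece, choose a representative $u_P\in P$, taking $u$ with probability $\ell_u/\ell(P)$. Place the slots side by side in the order in which the representatives occur in $\pi$, and compact. This uses at most $\max_C\rho(C)\le\rho(B)$ rows and increases no distance inside a piece.

Now let $i\in P\subseteq C$ and $j\in Q\subseteq C'$ with $P\ne Q$. Their distance is at most $\ell(C\cup C')$ plus the total length of the pieces outside $C\cup C'$ that are placed between $P$ and $Q$. Given $u_P$ and $u_Q$, the expectation of the latter is the total length of the departments of $B\setminus(C\cup C')$ between $u_P$ and $u_Q$ in $\pi$. Each of these lies between $u_P$ and $i$, between $i$ and $j$, or between $j$ and $u_Q$. By the choice of the pieces, their total length is at most $\ell(C)+h^B_{ij}+\ell(C')$. So the expected distance is at most

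$$h^B_{ij}+3\ell(C)\quad\text{if }C=C',\qquad h^B_{ij}+2\ell(C)+2\ell(C')\quad\text{if }C\neq C'.$$

By (8) and Lemma 11 a), the pairs in different pieces cost at most $4H(B)+2\mu D(B)$ in expectation. Our upper bound on their cost is a sum of polynomially many terms, each depending on at most three representatives. So the method of conditional expectations finds, in polynomial time, representatives for which the cost is at most $4H(B)+2\mu D(B)$.

At the root all departments are active, so we obtain an $m$-row layout. Summing the increases over all nodes and using (7) gives the stated bound. □

### 4.3 Proof of the performance guarantee

It remains to bound $H(B)$. The value $v(\pi|_B)$ may be far larger than $v_m^*$ because of heavy pairs inside the clusters. We therefore compare $\pi|_B$ with an order in which these large costs cancel. Let $L$ be an optimal $m$-row layout with centers $p_i$, and put $v_L(B)=\sum_{i,j\in B,\,i<j}w_{ij}d^L_{ij}$.

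**Lemma 13.** *Every block $B$ satisfies*

$$H(B)\le v(\pi|_B)-v_1^*(B)+6m\,v_L(B)+3m\,D(B).$$

*Proof.* For each cluster $C$ take a grid of mesh $s_C$ with uniform offset, and group the members of $C$ by the cell containing their center in $L$. Let $\sigma$ be a random sorting of all these groups with respect to $L$, with each group ordered by $\pi$.

A pair in one group satisfies $d^\sigma_{ij}\le d^{\pi|_B}_{ij}-h^B_{ij}$.

All members of $C$ have length at most $s_C$. Thus $|\xi_P-p_i|\le\frac32s_C$ for every group $P\subseteq C$ and every $i\in P$. Condition on the groups, and let $i\in C$ and $j\in C'$ lie in different groups. By Lemma 6, their expected distance is at most

$$\ell(C\cup C')+m\,d^L_{ij}+\tfrac32m(s_C+s_{C'}).$$

If $C\ne C'$, this is at most $m\,d^L_{ij}+3m(s_C+s_{C'})$. If $C=C'$, it is at most $m\,d^L_{ij}+5m\,s_C$. In the latter case the groups differ with probability at most $\min\{1,d^L_{ij}/s_C\}$, so this event contributes at most $6m\,d^L_{ij}$ to $\mathbb E\,d^\sigma_{ij}$.

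Since $d^{\pi|_B}_{ij}-h^B_{ij}\ge0$ for all pairs, summation gives

$$v_1^*(B)\le\mathbb E\,v(\sigma)\le v(\pi|_B)-H(B)+6m\,v_L(B)+3m\,D(B).\qquad\square$$

*Proof of Theorem 7.* Classify the blocks by the number of blocks above them in the tree. By Lemma 11 b) this gives at most $m$ families, each consisting of disjoint sets. Applying Theorem 4 to each family and using Lemma 11 c), we obtain

$$\sum_B\big(v(\pi|_B)-v_1^*(B)\big)\le m\Delta(\pi)+4\mu S.$$

Moreover, $\sum_Bv_L(B)\le mv_m^*$ by Lemma 11 b), and $\sum_BD(B)\le2S$ by (7). So Lemma 13 yields

$$\sum_BH(B)\le m\Delta(\pi)+(4\mu+6m)S+6m^2v_m^*.$$

The layout of Lemma 12 therefore has value at most

$$4m\Delta(\pi)+\tfrac{152}3mS+24m^2v_m^*.$$

Lemmas 8 and 9 give $S\le16m^2v_m^*$. Finally, $\frac{2432}3m^3+24m^2\le823m^3$ for $m\ge2$. □

### 4.4 Limits of the approach

By [5], the next proposition shows that Theorem 7 needs both the single-row layout and some dependence on $m$, unless $\mathcal P=\mathcal{NP}$.

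**Proposition 14.** *Let $\alpha\ge1$ be a constant. MinLA has a polynomial-time $2\alpha$-approximation if there is a polynomial-time $\alpha$-approximation for either of the following problems:*

a) *the MRFLP with some fixed number of rows;*

b) *the MRFLP in which $m$ and an optimal single-row layout are part of the input.*

*Proof.* MinLA decomposes over components, so take a connected graph with vertex set $[N]$, $N\ge3$, and $M$ edges. Its vertices become departments of length 1, and the $t$-th edge gets weight $2^M+2^{t-1}$. Let $W$ be the total weight and $v^\circ\le NW$ the optimal single-row value. The weights differ by a factor of at most 2, so it suffices to find an order of value at most $\alpha v^\circ$.

Add $m-1$ *pendants*. Each has length greater than $2\alpha NW$ and a positive integral weight to exactly one vertex. Placing each pendant opposite its vertex in a row of its own shows $v_m^*\le v^\circ$. In a layout of value at most $\alpha v^\circ$, any two centers have distance at most $\alpha NW$, by connectivity. So each pendant overlaps all other departments horizontally and needs its own row. The vertices share the remaining row, which gives the desired order. This proves a).

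For b) let $m=N+1$, and attach a pendant $k'$ to each vertex $k$ with weight $a_k=2^{k+1}W$. Distinct sets of pairs of positive weight then have distinct total weights. Let $T$ be the total weight of the instance, let $R=\lfloor2\alpha NT\rfloor+1$, and give $k'$ length $R^k$. It remains to compute an optimal single-row layout in polynomial time.

By (1) and the choice of $R$, the optimal orders are those that lexicographically minimize

$$\Big(x^\pi(N'),\dots,x^\pi(1'),\sum_{k\in[N]}x^\pi(k)\Big).$$

Deleting a pendant leaves the graph of positive weights connected. Hence $N'$ and $(N-1)'$ lie at the two ends, and we may assume that $N'$ comes first.

Suppose that for each $h>k$ the set of departments left of $h'$ has been determined. These pendants divide the other departments into known segments, one of which contains $k'$. Minimizing $x^\pi(k')$ is a minimum cut problem in the graph without $k'$. Everything left of the segment is merged into the source, and everything right of it into the sink. Distinct cuts have distinct weights, so the set left of $k'$ is uniquely determined.

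Once all pendants are placed, the segments contain only vertices. Put $F_k=a_k$ if $k'$ is right of $k$, and $F_k=-a_k$ otherwise. If $i$ immediately precedes $j$ in a segment, swapping them changes the value by at most $F_j-F_i+W$. Since $|F_i-F_j|\ge4W$, every segment must be sorted by increasing $F_k$. This determines an optimal order. □

## 5 The double-row facility layout problem

The ratio $v_2^*/v_1^*$ can be 0, and it can be arbitrarily close to 1 [9]. Nevertheless $v_1^*$ determines $v_2^*$ up to a constant factor once an efficiently computable term is subtracted. We need the following lemma, which has no analogue for three rows: three departments with positive pairwise weights have $v_3^*=0$ and $v_1^*>\tilde C$.

**Lemma 15.** *Every instance satisfies $v_1^*-\tilde C\le50\,v_2^*$.*

*Proof.* Take an optimal double-row layout with centers $p_i$ and distances $d_{ij}$, and choose $\tau\in(0,1)$ uniformly. Scan the departments by non-increasing length. Each department $h$ that is still unassigned becomes the *head* of a group $P$. This group consists of all unassigned $j$ with $d_{hj}<\tau\ell_h/2$.

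The other members of $P$ lie in the row opposite $h$. Their intervals are disjoint subsets of $(p_h-\ell_h,p_h+\ell_h)$. Hence $\ell(P)\le3\ell_h$, and $|\xi_P-p_i|\le\frac32\ell_h$ for $i\in P$.

Let $\sigma$ be a random sorting of the groups. Inside $P$, put $h$ first and sort the other members by increasing $|y_j-p_h|$, where the points $y_j\in J_j$ are independent and uniform. Let $g_{ij}$ be the total length strictly between $i$ and $j$ in $\sigma$. By (1), it suffices to show $\mathbb E\,g_{ij}\le50d_{ij}$. We first condition on $\tau$ and distinguish three cases.

a) *$i,j$ lie in one group and neither is its head $h$.* For $0\le a<b$, the members $k\neq h$ with $a<|y_k-p_h|<b$ have expected total length at most $2(b-a)$, since their intervals are disjoint. Thus $\mathbb E\,g_{ij}\le2\,\mathbb E|y_i-y_j|=2d_{ij}$.

b) *$i$ is the head of the group of $j$.* Every $k$ between them has $y_k$ in the interval of radius $d_{ij}+\ell_j/2$ around $p_i$. This interval contains $J_j$, which is disjoint from $J_k$. So $\mathbb E\,g_{ij}\le2(d_{ij}+\ell_j/2)-\ell_j=2d_{ij}$.

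c) *$i,j$ lie in different groups.* Let $h$ be the head of the group created first. Lemma 6 gives $\mathbb E\,g_{ij}\le6\ell_h+2(d_{ij}+3\ell_h)=2d_{ij}+12\ell_h$.

In case c), exactly one of $d_{hi}$ and $d_{hj}$ is less than $\tau\ell_h/2$. So one of the points $p_h\pm\tau\ell_h/2$ lies in the closed interval $Y$ between $p_i$ and $p_j$. For a fixed department $h$, this has probability at most $2|J_h\cap Y|/\ell_h$. Averaging over $\tau$ gives

$$\mathbb E\,g_{ij}\le2d_{ij}+24\sum_{h\in[n]}|J_h\cap Y|\le50\,d_{ij}.\qquad\square$$

**Theorem 16.** *Let $\Phi=\tilde C-171z_2$, which is computable in polynomial time. Then, for arbitrary lengths and weights,*

$$\frac1{221}\,(v_1^*-\Phi)\le v_2^*\le4\,(v_1^*-\Phi).$$

*Proof.* The first inequality follows from Lemmas 8 and 15.

For the second, apply Lemma 12 with $m=2$ and an optimal order $\pi$. A term $w_{ij}\ell_k$ occurs in $H(B)$ only if $k$ lies between $i$ and $j$ in $\pi$ and the pair $\{i,k\}$ is split at $B$. So it occurs for at most one block, and (1) gives $\sum_BH(B)\le v_1^*-\tilde C$. By Lemma 9, $4\mu S\le\frac{32}3\cdot64z_2\le684z_2$. Hence

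$$v_2^*\le684z_2+4(v_1^*-\tilde C)=4(v_1^*-\Phi).\qquad\square$$

## 6 Conclusion and future work

For every fixed number of rows and for arbitrary lengths and weights, one optimal single-row layout suffices to compute a constant-factor multi-row layout in polynomial time. For equidistant instances the LP of [9] already achieves this, with factor 2 for two rows. For general lengths the order has to be changed, and Theorem 4 shows that it remains useful on every subset with a light boundary.

We have not optimized the constants or tested the algorithm computationally. The correct growth of the ratio in $m$ remains open: it is at most cubic, and it is unbounded unless $\mathcal P=\mathcal{NP}$. We also do not know whether an optimal single-row layout allows an approximation scheme for the DRFLP with arbitrary lengths and weights.
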